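\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{mth}{Theorem}
\newtheorem{mlem}{Lemma}
\renewcommand{\themlem}{\Alph{mlem}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bfR}{\mathbf R}
\newcommand{\bfK}{\mathbf K}
\newcommand{\bfk}{\mathbf k}
\newcommand{\bfB}{\mathbf B}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bfE}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ent}{\mathscr D}
\newcommand{\calT}{\mathscr T}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

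\title[Balancing the hard edge]{Balancing the hard edge of a normal matrix ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each $n$, exactly one normal matrix ensemble has 1-point function equal to $n$ times the equilibrium density, right up to the boundary of the droplet. We determine its weight up to a factor $1+O(n^{-1/4+\eps})$, for real-analytic, strictly subharmonic potentials whose droplet is connected and has regular analytic boundary. The weight has a universal, oscillating boundary layer. We deduce the scaling limit at the edge and the cost in free energy of making the density exact.
\end{abstract}

\maketitle

\section{Introduction and main results}

A hard wall along the boundary of the droplet keeps the eigenvalues of a random normal matrix inside it, but does not spread them evenly. Within a distance of order $n^{-1/2}$ from the wall their density leaves the equilibrium value, and at the wall it is only $\log 2$ times that value. In this note we ask how the wall must be modified if the eigenvalues are to follow the equilibrium measure \emph{exactly}.

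The known edge profiles suggest an answer. Write $\R_-=(-\infty,0]$, $\gamma(z)=e^{-z^2/2}/\sqrt{2\pi}$ and
$$\calT g(z)=\int_{-\infty}^0\frac{\gamma(z-t)}{g(t)}\,dt.$$
In rescaled units the bulk density is $1$. The profile at a free boundary is $\varphi=\calT 1$, see \cite{HW}. The profile at the hard edge is $H=\calT\varphi$. It goes back to Smith \cite{S}, and was obtained for radial potentials by Ameur \cite{A} and without symmetry by Cronvall and Wennman \cite{CW}. So $1,\varphi,H$ are the first three terms of an iteration. We shall prove that our question is answered by the fixed point of $\calT$.

\subsection{Basic setup}
We use the conventions $\Delta=\partial\dbar$, $dA=dxdy/\pi$ and $ds=|d\zeta|/2\pi$. The following assumptions are in force throughout.

\begin{enumerate}
\item[(A1)] The droplet $S$ is the closure of a bounded connected open set whose boundary consists of finitely many disjoint, regular, real-analytic Jordan curves.
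\item[(A2)] The potential $Q$ is real-analytic near $S$, with $\rho:=\Delta Q>0$ on $S$. The measure $d\sigma=\rho\1_S\,dA$ has mass one and minimizes
$$I_Q[\mu]=\iint\log\frac1{|\zeta-\eta|}\,d\mu(\zeta)d\mu(\eta)+\int Q\,d\mu$$
among probability measures on $S$.
\end{enumerate}

Minimality means that, for a suitable constant, the function
$$\check Q(\zeta)=\int\log|\zeta-\eta|^2\,d\sigma(\eta)+\mathrm{const.}$$
equals $Q$ on $S$. This function is $C^{1,1}$-smooth and subharmonic on $\C$, harmonic off $S$, and equal to $\log|\zeta|^2+O(1)$ near $\infty$.

Every probability density $\rho$ which is positive and real-analytic near a set $S$ as in (A1) arises in this way. Indeed, let $w$ solve $\Delta w=\rho$ near $\partial S$ with zero Cauchy data. Then $\check Q-w\1_S$ is harmonic near $\partial S$, so $\check Q|_S$ has a real-analytic continuation $Q$.

\subsection{Balanced ensembles}
A \emph{weight} is a measurable function $W\ge0$ with $0<\int(1+|\zeta|)^{2n-2}W\,dA<\infty$. It defines the ensemble
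$$d\Prob_W=\frac1{Z_W}\prod_{j<k}|\zeta_j-\zeta_k|^2\prod_{j=1}^nW(\zeta_j)\,dA(\zeta_j).$$
Let $\bfk$ be the reproducing kernel of the polynomials of degree at most $n-1$ in $L^2(W\,dA)$. The ensemble is determinantal, with correlation kernel $\bfK(\zeta,\eta)=\bfk(\zeta,\eta)\sqrt{W(\zeta)W(\eta)}$ and 1-point function $\bfR(\zeta)=\bfK(\zeta,\zeta)$. The hard edge ensemble of \cite{A} has $W=e^{-nQ}\1_S$.

We call $W$ \emph{balanced} if $\bfR=n\rho\1_S$ almost everywhere. Write $\Ent(\Prob'|\Prob)=\int\log(d\Prob'/d\Prob)\,d\Prob'$ for relative entropy. The next lemma is known, see \cite{BLY,D,CCL} and, for the identity, \cite{Cs}.

\begin{mlem}\label{A}
For each $n$ there is a balanced weight $W_n^\flat$, unique up to a constant factor and null sets. It can be taken positive and smooth on $S$ and zero elsewhere. Let $\Prob_n^\flat$ be its ensemble. If $W$ vanishes off $S$ and $\log W$ is bounded on $S$, then every law $\Prob'$ on $S^n$ with 1-point intensity $n\sigma$ satisfies
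\begin{equation}\label{pyth}
\Ent(\Prob'|\Prob_W)=\Ent(\Prob'|\Prob_n^\flat)+\Ent(\Prob_n^\flat|\Prob_W).
\end{equation}
\end{mlem}

Thus $\Prob_n^\flat$ has the least free energy among all $n$-point processes with intensity $n\sigma$. For constant $\rho$ it is a positive temperature version of the uniform electron gas of \cite{LLS}.

\subsection{Boundary layer and scaling limit}
We first fix the special function which appears in our results.

\begin{mlem}\label{B}
Exactly one measurable function $b:\R_-\to(0,\infty)$ satisfies $b=\calT b$ on $\R_-$. The equation extends $b$ to an entire function. On $\R_-$, the function $\log b$ and all its derivatives are bounded, $b(x)=1+O(e^{-c|x|})$, and $b-1$ changes sign infinitely often. Moreover $b(0)=e^{-1/2}$.
\end{mlem}

Fix a smooth function $d$ on $S$ which is positive in the interior and equals $\dist(\cdot,\partial S)$ near $\partial S$. Put
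\begin{equation}\label{sharp}
X_n=-2\sqrt{n\rho}\;d,\qquad W_n^\sharp=\frac{\sqrt{\Delta Q}}{b(X_n)}\,e^{-nQ}\,\1_S,
\end{equation}
and let $\Prob_n^\sharp$ be the corresponding ensemble. Another choice of $d$ changes $W_n^\sharp$ by a factor $1+O(e^{-c\sqrt n})$. Our main result is the following.

\begin{mth}\label{main}
Assume \textup{(A1)} and \textup{(A2)}, and normalize $W_n^\flat$ by $\min_SW_n^\flat/W_n^\sharp=1$. Then for each $\eps>0$, as $n\to\infty$,
$$W_n^\flat=W_n^\sharp\cdot\bigl(1+O(n^{-1/4+\eps})\bigr)\quad\text{uniformly on }S,$$
and $\Ent(\Prob_n^\flat|\Prob_n^\sharp)=O(n^{-1/2+\eps})$.
\end{mth}

In particular, the total variation distance between the two $n$-point laws tends to zero. By Lemma \ref{B}, the boundary layer multiplies the weight by $\sqrt e$ at the wall, and its profile consists of infinitely many strips which alternately attract and repel the particles.

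Next take a point on any component of $\partial S$. Choose coordinates so that it is the origin and the normal pointing out of $S$ is the positive real direction. Put $z=\sqrt{n\rho(0)}\,\zeta$, $w=\sqrt{n\rho(0)}\,\eta$ and $K_n^\flat(z,w)=\bfK_n^\flat(\zeta,\eta)/(n\rho(0))$, and let $\LL=\{\re z<0\}$. A \emph{cocycle} is a function $u(z)\overline{u(w)}$ with $u$ continuous and unimodular.

\begin{mth}\label{limit}
Under \textup{(A1)} and \textup{(A2)} there are cocycles $c_n$ such that, locally uniformly on $\LL\times\LL$,
$$c_nK_n^\flat(z,w)\to e^{z\bar w-|z|^2/2-|w|^2/2}\,\frac{b(z+\bar w)}{\sqrt{b(z+\bar z)\,b(w+\bar w)}}.$$
\end{mth}

The limiting point field has intensity exactly $\1_\LL$. Our last result gives the least relative entropy, with respect to the hard edge ensemble $\Prob_n^{\mathrm{hard}}$, of a process with intensity $n\sigma$.

\begin{mth}\label{cost}
Under \textup{(A1)} and \textup{(A2)}, for each $\eps>0$,
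$$\Ent(\Prob_n^\flat|\Prob_n^{\mathrm{hard}})=\varkappa\sqrt n\int_{\partial S}\sqrt{\Delta Q}\,ds+O(n^\eps),\qquad
\varkappa=\int_{-\infty}^0\log\frac{\varphi(t)}{b(t)^2}\,dt>0.$$
\end{mth}

\subsection{Comments}
In complex geometry, $W_n^\flat$ corresponds to Donaldson's balanced metric on $\mathcal O(n-1)$ with respect to the measure $\sigma$ \cite{D}. For measures with a smooth positive density on the whole manifold, the asymptotics follow from work of Wang and Keller \cite{W,K}, but then there is no edge. The closest result we know which covers our $\sigma$ is \cite[Theorem B]{BBGZ}, on weak convergence of the curvature currents. It determines $\log W_n^\flat$, modulo constants, up to $o(n)$ in $L^1(S)$. Theorem \ref{main} determines it up to $o(1)$ uniformly. As far as we know, this is new even for the uniform measure on a disk.

Finding the potential which produces a given density is the inverse problem of classical density functional theory \cite{CCL}. Wall potentials which flatten the density of a fluid are studied within that theory in \cite{JM}. The equation $b=\calT b$ is a half-line case of a classical scaling problem for positive kernels \cite{N}, and $\calT$ is Sinkhorn's map for it. Berman \cite{B} relates Sinkhorn's algorithm to Donaldson's iteration in the toric setting.

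The results on edges in \cite{A,AKS,CW} start from a given confinement and compute the density. Here the weight is the unknown. It solves a global nonlinear equation, and the main work is to show that an approximate solution is close to the true one. The case $\theta=0$ of Lemma \ref{belt} below recovers the hard edge profile of \cite[Theorem C]{CW} for our droplets. We borrow from that paper the two-sided use of the extremal property of the kernel.

We do not claim that the exponent $1/4$ is optimal. Disconnected droplets and singular boundary points are not treated.

\subsection{Notation}
The letters $C,c$ denote positive constants independent of $n$, and $n$ is taken large. We write $X=\tO(Y)$ if $|X|\le C_\eps n^\eps Y$ for every $\eps>0$. A quantity is \emph{negligible} if it is $O(n^{-m})$ for every $m$. We put $\delta_n=n^{-1/2}\log n$. The symbol $D(\zeta,r)$ denotes a disk, $\Pol(j)$ the polynomials of degree at most $j$, and $\|\cdot\|_p$ the norm of $L^p(S,dA)$ unless otherwise stated.

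\section{Some preparations}

\subsection{Outline of strategy}
In Section \ref{trial} we show that $W_n^\sharp$ is almost balanced, and use Ward's identity to bound the electric field of the excess charge. In Section \ref{final} we move the particles of $\Prob_n^\sharp$ by a diffeomorphism of $S$ which makes the density exact. This costs little entropy, and by \eqref{pyth} the balanced ensemble costs no more. Finally we turn the entropy bound into a pointwise one.

\subsection{Proof of Lemma \ref{A}}
Let $e(\zeta)=(1,\zeta,\dots,\zeta^{n-1})^T$. We minimize $\int\log(e^*Me)\,d\sigma$ over positive definite matrices with $\det M=1$. If $u$ is a unit eigenvector for the largest eigenvalue, then $e^*Me\ge\|M\||u^*e|^2$. By factoring the polynomial $u^*e$ we see that $\int\log|u^*e|^2d\sigma$ is bounded below for fixed $n$. Hence a minimizer exists. Lagrange's rule gives
$$\int\frac{ee^*}{e^*Me}\,d\sigma=\frac1nM^{-1},$$
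where the multiplier is found by taking the trace against $M$. So the weight $W_n^\flat=n\rho\1_S/(e^*Me)$ has Gram matrix $M^{-1}$. Thus $\bfk(\zeta,\zeta)=e^*Me$, and the weight is balanced.

The function $\log(d\Prob_n^\flat/d\Prob_W)$ is a constant plus a bounded linear statistic. It has the same mean under $\Prob'$ and $\Prob_n^\flat$, which proves \eqref{pyth}. Any balanced $W$ equals $n\rho\1_S/\bfk(\zeta,\zeta)$ almost everywhere, so \eqref{pyth} applies with $\Prob'=\Prob_W$. It gives $\Prob_W=\Prob_n^\flat$, so $W/W_n^\flat$ is constant. \qed

\subsection{Proof of Lemma \ref{B}}
With $a=\1_{\R_-}/b$ the equation reads $a\cdot(\gamma*a)=1$ on $\R_-$.

\emph{Bounds and existence.} Let $J$ be $\R_-$ or $[-m,0]$ with $m\ge1$. Suppose that $a\ge0$ vanishes off $J$ and $a\cdot(\gamma*a)=1$ on $J$. For each unit interval $I\subset J$,
$$1=\int_Ia\cdot(\gamma*a)\ge\gamma(1)\Bigl(\int_Ia\Bigr)^2.$$
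Hence $\gamma*a$ is entire, and each of its derivatives is bounded on $\R$ independently of $J$. In particular $a\ge c$ on $J$. This gives $\gamma*a\ge c\gamma(1)$ on $J$, and so $a\le C$.

On the continuous probability densities on $[-m,0]$, the map $f\mapsto\mathrm{const.}/(\gamma*f)$ is continuous and has relatively compact range. It has a fixed point by Schauder's theorem, and a multiple of this is a solution on $[-m,0]$. By the bounds above, a subsequence converges as $m\to\infty$ to a solution on $\R_-$.

\emph{Uniqueness and decay.} We use the weighting device of Combes and Thomas. Let $u$ be bounded and supported on $\R_-$, and suppose that $\gamma*u+ku=f$ on $\R_-$, where $c\le k\le C$. Let $\vartheta$ be $\alpha$-Lipschitz with $e^\vartheta\in L^2(\R_-)$. The operator with kernel $\gamma(x-t)e^{\vartheta(x)-\vartheta(t)}$ differs from convolution with $\gamma$ by at most $\int\gamma(t)(e^{\alpha|t|}-1)dt$ in $L^2$ operator norm. This is at most $c/2$ for small $\alpha$. Since convolution with $\gamma$ is a positive operator,
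\begin{equation}\label{ct}
\|e^\vartheta u\|_{L^2(\R_-)}\le(2/c)\,\|e^\vartheta f\|_{L^2(\R_-)}.
\end{equation}
The difference $u$ of two solutions $a_1,a_2$ satisfies $\gamma*u+u/(a_1a_2)=0$, so it vanishes. Next, $u=a-\1_{\R_-}$ satisfies
\begin{equation}\label{ueq}
\gamma*u+u/a=1-\varphi\quad\text{on }\R_-.
\end{equation}
Taking $\vartheta=\alpha(m-|x+m|)$ in \eqref{ct} and letting $m\to\infty$, we get $e^{\alpha|x|}u\in L^2$. Since $b-1=\gamma*u+\varphi-1$, both $b-1$ and $b'$ are $O(e^{-\alpha|x|})$.

\emph{The value at $0$.} We have $b'=\gamma*(a'\1_{\R_-})-a(0)\gamma$. Multiply by $a=1/b$ and integrate over $\R_-$. The result is
$$\log b(0)=\int_{\R_-}a'b-a(0)b(0)=-\log b(0)-1.$$

\emph{Sign changes.} Suppose that $u$ does not change sign on $(-\infty,-m)$, and let $u_1$ be its restriction to that interval. As $u$ is real-analytic on $\R_-$ and $u(0)\ne0$, we have $|\gamma*u_1(x)|\ge c\gamma(x+m+1)$ for $x<-m-2$. But $\gamma*u_1$ and $u/a$ have the same sign there, so \eqref{ueq} gives $|\gamma*u_1(x)|\le C\gamma(x+m)$. These bounds are incompatible as $x\to-\infty$. \qed

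\subsection{Weighted polynomials}
Given $\zeta_0\in S$, let $L$ be a holomorphic affine function such that $2\re L$ is the first order Taylor polynomial of $Q$ at $\zeta_0$. Since $\check Q\in C^{1,1}$, the functions $e^{-n\check Q}$ and $|e^{-nL}|^2$ are comparable on $D(\zeta_0,2/\sqrt n)$. Hence, for $f$ holomorphic in $D=D(\zeta_0,1/\sqrt n)$,
\begin{equation}\label{smv}
|f(\zeta_0)|^2e^{-nQ(\zeta_0)}\le Cn\int_D|f|^2e^{-n\check Q}\,dA.
\end{equation}

\begin{lem}\label{apr}
\textup{(i)} For $p\in\Pol(n-1)$, the supremum of $|p|^2e^{-n\check Q}$ over $\C$ is attained on $S$ and is at most $Cn\int_S|p|^2e^{-nQ}dA$.

\textup{(ii)} Let $\bfk$ belong to any weight. Put $r(\zeta)=\bfk(\zeta,\zeta)e^{-nQ(\zeta)}$ and $M=\max_Sr$. Then $\|r\|_{C^m(S)}\le C_mMn^{m/2}$ for all $m$. If $r\ge cM$ on $S$, there is $c'>0$ such that
$$|\bfk(\zeta,\eta)|\,e^{-n(Q(\zeta)+Q(\eta))/2}\ge c'M\qquad(\zeta,\eta\in S,\ |\zeta-\eta|\le c'/\sqrt n).$$

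\textup{(iii)} Fix a large disk $D_0\supset S$. For $F\in C_0^\infty(D_0)$ there is $p\in\Pol(n-1)$ with
$\int_{D_0}|F-p|^2e^{-n\check Q}dA\le C\int|\dbar F|^2e^{-n\check Q}dA$.
\end{lem}

\begin{proof}
(i) By the maximum principle the supremum $M$ is attained at some $\zeta_0\in S$. We have $|pe^{-nL}|^2\le CM$ on $D(\zeta_0,1/\sqrt n)$, so Cauchy's estimate gives $|pe^{-nL}|^2\ge M/2$ on $D(\zeta_0,c/\sqrt n)$. The part of $S$ in the latter disk has area comparable to $1/n$.

(ii) Applying the first statement of (i) to unit vectors, we get $\bfk(\zeta,\zeta)\le Me^{n\check Q(\zeta)}$ on $\C$. So for each $\zeta_0\in S$ the function $\bfk(\zeta,\eta)e^{-nL(\zeta)-n\overline{L(\eta)}}$ is bounded by $CM$ on $D(\zeta_0,2/\sqrt n)^2$. It is holomorphic in $(\zeta,\bar\eta)$, so its derivatives of order $m$ are $O(Mn^{m/2})$ on $D(\zeta_0,1/\sqrt n)^2$. The derivatives of order $m$ of $e^{-n(Q-2\re L)}$ at $\zeta_0$ are $O(n^{m/2})$. Both claims follow.

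(iii) H\"ormander's theorem \cite[Section 4.2]{H}, for the subharmonic function $n\check Q$, provides a solution of $\dbar u=\dbar F$ with
$$\int\frac{|u|^2e^{-n\check Q}}{1+|\zeta|^2}\,dA\le\int|\dbar F|^2e^{-n\check Q}(1+|\zeta|^2)\,dA.$$
The function $p=F-u$ is entire, and $|p|^2|\zeta|^{-2n-2}$ is integrable near $\infty$. Hence $p\in\Pol(n-1)$.
\end{proof}

\section{The trial ensembles}\label{trial}

\subsection{Basic definitions}
We join the hard edge weight to $W_n^\sharp$ by the family
$$W_\theta=A^\theta e^{-nQ}\1_S,\qquad A=\sqrt\rho/b(X_n),\qquad0\le\theta\le1.$$
By Lemma \ref{B}, $\|\log A\|_{C^m(S)}\le C_mn^{m/2}$ for $m\ge0$. In this section $\bfk,\bfK,\bfR$ and the norm $\|\cdot\|$ belong to $W_\theta$, and all estimates are uniform in $\theta$. Lemma \ref{apr}(i) gives $|\bfK|\le Cn$. We also put
$$a_\theta=b^{-\theta}\1_{\R_-},\qquad b_\theta=\gamma*a_\theta,\qquad H_\theta=a_\theta\cdot\calT b_\theta.$$
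On $\R_-$, the function $H_\theta$ is Lipschitz and equals $1+O(e^{-c|x|})$. There $H_0=H$, while \emph{$H_1=1$ because $b$ is a fixed point}.

Let $\bfB(\zeta,\eta)=|\bfK(\zeta,\eta)|^2/\bfR(\zeta)$ for $\zeta\in S$, and define
$$\nu=\bfR-n\rho\1_S,\qquad\bfE(\zeta)=\int\frac{\nu(\eta)}{\zeta-\eta}\,dA(\eta),\qquad\bfC(\zeta)=\int\frac{\bfB(\zeta,\eta)}{\zeta-\eta}\,dA(\eta).$$
We need Ward's identity (cf.\ \cite{AHM,AKM}) in the form
\begin{equation}\label{ward}
\bfE=\partial\log\bigl(\bfk(\zeta,\zeta)e^{-nQ}\bigr)+\bfC\qquad\text{on }S.
\end{equation}
To see this, note that $\bfk(\zeta,\zeta)$ is a constant multiple of the integral of $\prod_{j\ge2}|\zeta-\zeta_j|^2$ against a measure independent of $\zeta$. Differentiating, we find that $\partial\log\bfk(\zeta,\zeta)$ is the conditional mean of $\sum_{j\ge2}(\zeta-\zeta_j)^{-1}$ given $\zeta_1=\zeta$. The conditional intensity is $\bfR-\bfB(\zeta,\cdot)$, and the Cauchy transform of $\sigma$ equals $\partial Q$ on $S$. This proves \eqref{ward}.

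We treat separately the belt $N=\{\zeta\in S:\dist(\zeta,\partial S)\le\delta_n\log n\}$ and the rest of $S$.

\subsection{The belt}

\begin{lem}\label{belt}
Uniformly on $N$ we have $\bfR=n\rho\,H_\theta(X_n)+\tO(\sqrt n)$.
\end{lem}

\begin{proof}
\emph{Coordinates.} Let $\Gamma$ be a component of $\partial S$ and $\ell=\int_\Gamma\sqrt\rho\,|d\zeta|$. Parametrize $\Gamma$ by arclength $y$ in the metric $\sqrt\rho\,|d\zeta|$, with $S$ on the left. By analytic continuation we get a conformal coordinate $\omega=x+iy\in\C/i\ell\Z$ for $|x|<3x_0$, where $x_0>0$ is small and fixed. In this cylinder $S$ is given by $x\le0$, and
$$\rho\,dA(\zeta)=(1+O(x))\,dA(\omega),\qquad\sqrt\rho\,d=-x+O(x^2).$$

Let $V$ be the harmonic continuation of $\check Q$ from $x>0$ to the cylinder. On $x=0$ the function $Q-V$ vanishes together with its gradient, and $\Delta_\omega(Q-V)=1$. Hence $Q-V=2x^2+O(x^3)$, and we may assume that $Q-V\ge x^2$.

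The period of the conjugate function $V^*$ is, up to sign, $4\pi$ times the $\sigma$-mass enclosed by $\Gamma$. That mass is $0$ or $1$, since $S$ is connected. Let $h$ be the holomorphic extension of $\log\rho|_\Gamma$. Then $\Phi=\exp\bigl(\frac n2(V+iV^*)+\frac{2-\theta}4h\bigr)$ is single-valued and zero-free, and
$$|\Phi|^2=e^{nV}\rho^{1-\theta/2}(1+O(x)).$$
Put $\xi=2\sqrt n\,x$, $\lambda=\log^3n$ and $\Omega=\{-9\lambda\le\xi\le0\}$. On $\Omega$ we have $X_n=\xi+\tO(n^{-1/2})$ and
\begin{equation}\label{flat}
|\Phi|^2W_\theta=\rho\,e^{-\xi^2/2}a_\theta(\xi)\bigl(1+\tO(n^{-1/2})\bigr).
\end{equation}
So the norm of $f\Phi$ over $\Omega$ agrees, up to a factor $1+\tO(n^{-1/2})$, with the norm $\|f\|_*$ defined by
$$\|f\|_*^2=\int_\Omega|f|^2e^{-\xi^2/2}a_\theta(\xi)\,dA(\omega).$$

\emph{The model problem.} A holomorphic function on the cylinder has a Laurent expansion $f=\sum_{t\in\tau\Z}c_te^{\sqrt n\,t\omega}$, where $\tau=2\pi/(\ell\sqrt n)$. The terms are orthogonal, and
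$$\|f\|_*^2=\frac{\sqrt{2\pi}}{n\tau}\sum_t|c_t|^2e^{t^2/2}\beta(t),\qquad\beta(t)=\int_{-9\lambda}^0\gamma(\xi-t)a_\theta(\xi)\,d\xi.$$
Fix a point $\zeta_0\in N$ near $\Gamma$. Its coordinate $\xi_0$ lies in $[-\lambda,0]$. Among the functions with $\|f\|_*\le1$ and frequencies in a set $J\subset\tau\Z$, the supremum of $|f|^2e^{-\xi^2/2}a_\theta$ at this point is $n\Sigma_J$, where
$$\Sigma_J=a_\theta(\xi_0)\,\tau\sum_{t\in J}\frac{\gamma(\xi_0-t)}{\beta(t)}.$$
We use the sets $J_+=\{t\le\tau\lambda\}$ and $J_-=\{-2\lambda\le t\le-\tau\lambda\}$.

For $t=-2\lambda-u$ with $u>0$ we have $\beta(t)\ge c\gamma(u+1)$ and $\gamma(\xi_0-t)\le\gamma(u+\lambda)$. So these terms have a negligible sum. For $-2\lambda\le t\le1$, the number $\beta(t)$ differs negligibly from $b_\theta(t)\ge c$. The terms with $|t|\le\tau\lambda$ contribute $O(\tau\lambda)$, and the others form a Riemann sum with mesh $\tau$. Therefore
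\begin{equation}\label{sums}
\Sigma_{J_\pm}=H_\theta(\xi_0)+\tO(n^{-1/2}).
\end{equation}
Recall that $\bfR(\zeta_0)$ is the maximum of $|p(\zeta_0)|^2W_\theta(\zeta_0)$ over $p\in\Pol(n-1)$ with $\|p\|=1$.

\emph{Upper bound.} Take such a $p$ and put $f=p/\Phi$, so that $\|f\|_*\le1+\tO(n^{-1/2})$. On the circle $x=x_0$ we have $V=\check Q$, and hence $|f|\le C\sqrt n$ by Lemma \ref{apr}(i). Thus
$$|c_{k\tau}|\le C\sqrt n\,e^{-2\pi kx_0/\ell},$$
and the terms with frequency outside $J_+$ are negligible on $x\le0$. By \eqref{flat},
$\bfR(\zeta_0)\le n\rho(\zeta_0)\Sigma_{J_+}+\tO(\sqrt n)$.

\emph{Lower bound.} Let $f$ be extremal for $J_-$. It has at most $n$ terms, and $|c_t|^2\le Cn$. Hence
\begin{align*}
|f\Phi|^2e^{-n\check Q}&\le Cn^3e^{2\lambda|\xi|-\xi^2/4}\le Cn^3e^{-\xi^2/36}&&(\xi\le-9\lambda),\\
|f\Phi|^2e^{-n\check Q}&\le Cn^3e^{-4\pi\lambda x_0/\ell}&&(x\ge x_0).
\end{align*}
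Both bounds are negligible. Let $F=\chi f\Phi$, where $\chi$ is a fixed cut-off which equals $1$ for $|x|\le x_0$ and $0$ for $|x|\ge2x_0$. Then $\|F\|=1+\tO(n^{-1/2})$, and $\int|\dbar F|^2e^{-n\check Q}dA$ is negligible. By Lemma \ref{apr}(iii) and \eqref{smv} there is $p\in\Pol(n-1)$ such that $\|F-p\|$ and $|F-p|^2W_\theta(\zeta_0)$ are negligible. So $\bfR(\zeta_0)\ge n\rho(\zeta_0)\Sigma_{J_-}-\tO(\sqrt n)$, and the lemma follows from \eqref{sums}.
\end{proof}

\subsection{The bulk}
The next lemma explains the factor $\sqrt{\Delta Q}$ in \eqref{sharp}. Its proof uses Tian's peak functions \cite{T}.

\begin{lem}\label{bulk}
Uniformly for $\zeta\in S\setminus N$,
$$\bfR(\zeta)=n\rho(\zeta)+\tO(1),\qquad\bfE(\zeta)=\tfrac{1-\theta}2\,\partial\log\rho(\zeta)+\tO(n^{-1/2}),$$
and, for a suitable $C$, $\int_{|\eta-\zeta|>C\delta_n}\bfB(\zeta,\eta)\,dA(\eta)=\tO(n^{-2})$.
\end{lem}

\begin{proof}
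Translate the point to $0$. Put $\rho_0=\rho(0)$, $\kappa=\partial\log\rho(0)$ and $\omega=\sqrt{\rho_0}\,(\zeta+\kappa\zeta^2/2)$. Taylor's formula gives a cubic holomorphic polynomial $q$ with
$$Q=2\re q+|\omega|^2+O(|\zeta|^4),\qquad\rho=|\omega'|^2(1+O(|\zeta|^2)).$$
Let $\Phi=\rho_0^{(2-\theta)/4}\exp\bigl(nq+\frac{2-\theta}2\kappa\zeta\bigr)$. The neighbourhood $|\omega|\le2\delta_n$ of $0$ lies in $S$, and $b(X_n)-1$ is negligible on it. Hence, on this neighbourhood,
\begin{equation}\label{fock}
|\Phi|^2W_\theta=|\omega'|^2e^{-n|\omega|^2}\bigl(1+\tO(1/n)\bigr).
\end{equation}
Put $F=\sqrt n\,\chi\Phi$, where $\chi$ is a cut-off depending on $|\omega|/\delta_n$, equal to $1$ for $|\omega|\le\delta_n$ and to $0$ for $|\omega|\ge2\delta_n$. Then $\|F\|=1+\tO(1/n)$. By the mean value property in the variable $\omega$,
$$\langle p,F\rangle=\frac{p(0)}{\sqrt n\,\Phi(0)}+\tO(1/n)\|p\|,\qquad p\in\Pol(n-1).$$
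The main term equals $\langle p,P\rangle$, where $P=\bfk(\cdot,0)/(\sqrt n\,\overline{\Phi(0)})$. By Lemma \ref{apr}(iii), the distance from $F$ to $\Pol(n-1)$ is negligible. It follows that
\begin{equation}\label{peak}
\|P-F\|=\tO(1/n).
\end{equation}
We have $\|P\|^2=\bfR(0)/(n|\Phi(0)|^2W_\theta(0))$ and $\bfB(0,\cdot)=|P|^2W_\theta/\|P\|^2$. So \eqref{peak} proves the first and the last assertion.

By \eqref{smv} and \eqref{peak}, $P/F=1+\tO(1/n)$ for $|\omega|\le1/\sqrt n$. Cauchy's estimate then gives
$$\partial\log\bigl(\bfk(\zeta,\zeta)e^{-nQ}\bigr)\big|_{\zeta=0}=\frac{P'(0)}{P(0)}-nq'(0)=\frac{2-\theta}2\kappa+\tO(n^{-1/2}).$$
Replacing $P$ by $F$ in the integral defining $\bfC(0)$ causes an error $\tO(n^{-1/2})$. Here we use the pointwise bound for $|\omega|\le1/\sqrt n$, and \eqref{peak} together with $1/|\zeta|\le C\sqrt n$ elsewhere. Since $1/\zeta=\sqrt{\rho_0}/\omega+\kappa/2+O(\omega)$, we obtain from \eqref{fock} that $\bfC(0)=-\kappa/2+\tO(n^{-1/2})$. Now apply \eqref{ward}.
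\end{proof}

\subsection{The excess charge}

\begin{lem}\label{excess}
Let $\theta=1$. Then $\|\nu\|_\infty=\tO(n^{1/2})$, $\|\nu\|_2=\tO(n^{1/4})$ and $\|\nu\|_{C^\alpha(S)}=\tO(n^{(1+\alpha)/2})$ for $0<\alpha\le1$. Moreover $\|\bfE\|_2=\tO(n^{-1/4})$, and
\begin{equation}\label{dual}
\Bigl|\int f\nu\,dA\Bigr|\le\tO(n^{-1/4})\,\|\nabla f\|_2,\qquad f\in W^{1,2}(S).
\end{equation}
\end{lem}

\begin{proof}
Since $H_1=1$, we have $\nu=\tO(\sqrt n)$ on $N$ and $\nu=\tO(1)$ elsewhere. The area of $N$ is $\tO(n^{-1/2})$, so the first two bounds follow. Lemma \ref{apr}(ii) gives $\|\nu\|_{C^m(S)}\le C_mn^{1+m/2}$, and the third bound follows by interpolation with $m$ large.

We have $\int_N|\zeta-\eta|^{-1}dA(\eta)=\tO(n^{-1/2})$ uniformly in $\zeta$, so $\bfE=\tO(1)$ on $N$. On $S\setminus N$, Lemma \ref{bulk} gives $\bfE=\tO(n^{-1/2})$. Hence $\|\bfE\|_2=\tO(n^{-1/4})$.

Let $U(\zeta)=\int\log|\zeta-\eta|^2\nu(\eta)\,dA(\eta)$, so that $\Delta U=\nu$ and $|\nabla U|=2|\bfE|$. Since $\int\nu\,dA=0$, we may assume that $f$ has mean zero over $S$. By Poincar\'e's inequality on the connected set $S$, it has a compactly supported extension whose Dirichlet norm is at most $C\|\nabla f\|_2$. Integration by parts gives
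$$\Bigl|\int f\nu\,dA\Bigr|\le C\|\nabla f\|_2\,\|\nabla U\|_{L^2(\C)}.$$
We also have $\|\nabla U\|^2_{L^2(\C)}=-4\int U\nu\,dA$, as $U=O(1/|\zeta|)$ at infinity. The choice $f=U|_S$ thus shows that $\|\nabla U\|_{L^2(\C)}\le C\|\bfE\|_2$, and \eqref{dual} follows.
\end{proof}

\section{The balanced edge}\label{final}

Until Section \ref{surf} we take $\theta=1$, so unmarked symbols refer to $W_n^\sharp$.

\subsection{Transport and entropy}
We prove the second assertion of Theorem \ref{main}. The change of variables below is in the spirit of \cite{J,LS}, and the map is built by Moser's method \cite{M}.

\begin{lem}\label{moser}
There is a diffeomorphism $T(\zeta)=\zeta+v(\zeta)$ of $S$ which pushes $\bfR\,dA$ forward to $n\sigma$, and whose displacement $v$ satisfies
$$\|v\|_2=\tO(n^{-5/4}),\qquad\|Dv\|_2=\tO(n^{-3/4}),\qquad\|Dv\|_\infty=\tO(n^{-1/2}).$$
\end{lem}

\begin{proof}
Let $\psi$ be the solution with mean zero of $\dv\nabla\psi=\nu/n$ in $S$, with vanishing normal derivative on $\partial S$. Then $\|\nabla\psi\|_2^2=-n^{-1}\int\psi\nu\,dA$, so \eqref{dual} gives $\|\nabla\psi\|_2=\tO(n^{-5/4})$. The $L^2$ estimate for the Neumann problem gives $\|\psi\|_{W^{2,2}}=\tO(n^{-3/4})$. Schauder's estimate, with $\alpha$ arbitrarily small in Lemma \ref{excess}, gives $\|\psi\|_{C^2}=\tO(n^{-1/2})$.

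For $0\le t\le1$ put $\mu_t=\rho+(1-t)\nu/n$ and $Y_t=\nabla\psi/\mu_t$. We have $\mu_t\ge c$ and $\|\mu_t\|_{C^1}=\tO(1)$, so $Y_t$ obeys the three bounds claimed for $v$. It is tangent to $\partial S$, and $\partial_t\mu_t+\dv(\mu_tY_t)=0$. Its flow $T_t$ therefore preserves $S$ and carries $\mu_0\,dA$ to $\mu_t\,dA$. By Gr\"onwall's inequality $DT_t=I+\tO(n^{-1/2})$. The bounds then pass to $v=\int_0^1Y_t\circ T_t\,dt$, and we take $T=T_1$.
\end{proof}

Let $\Prob'$ be the law of $(T\zeta_1,\dots,T\zeta_n)$ under $\Prob_n^\sharp$. Its intensity is $n\sigma$, so \eqref{pyth} gives
$$\Ent(\Prob_n^\flat|\Prob_n^\sharp)\le\Ent(\Prob'|\Prob_n^\sharp).$$
Write $[v]=(v(\zeta)-v(\eta))/(\zeta-\eta)$ and $\mathcal J=\det DT$. Below, integrals are over $S$ or $S\times S$ with respect to $dA$, unless otherwise indicated. We change variables and use that the 2-point function is $\bfR(\zeta)\bfR(\eta)-|\bfK(\zeta,\eta)|^2$. This gives
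\begin{align*}
\Ent(\Prob'|\Prob_n^\sharp)={}&n^2\bigl(I_Q[\sigma]-I_Q[\bfR\,dA/n]\bigr)+\iint\log|1+[v]|\,|\bfK|^2\\
&-\int(\log A\circ T-\log A+\log\mathcal J)\,\bfR.
\end{align*}
The first term is at most $0$ by (A2). In the second we use the inequality $\log|1+u|\le\re u+|u|^2/2$. By symmetry and \eqref{ward}, in which $\bfk(\zeta,\zeta)e^{-nQ}=\bfR/A$,
$$\re\iint[v]\,|\bfK|^2=2\re\int v\bfR\bfC=2\re\int v\bfR\bfE-\int v\cdot\nabla\bfR+\int\bfR\,v\cdot\nabla\log A.$$
Integrate the middle term by parts, and let $\mathrm n$ be the outer unit normal. We obtain $\Ent(\Prob'|\Prob_n^\sharp)\le I_1+\dots+I_5$, where
\begin{gather*}
I_1=2\re\int v\bfR\bfE,\qquad I_2=\int(\dv v-\log\mathcal J)\,\bfR,\qquad I_3=-2\int_{\partial S}\bfR\,v\cdot\mathrm n\,ds,\\
I_4=-\int(\log A\circ T-\log A-v\cdot\nabla\log A)\,\bfR,\qquad I_5=\frac12\iint|[v]|^2|\bfK|^2.
\end{gather*}
We estimate these using $\bfR\le Cn$. First, $|I_1|\le Cn\|v\|_2\|\bfE\|_2$ and $|I_2|\le Cn\|Dv\|_2^2$. Since $T$ preserves $\partial S$, we have $v\cdot\mathrm n=O(|v|^2)$ there, and the trace inequality gives $|I_3|\le Cn\|v\|_{W^{1,2}}^2$. Since $\|\log A\|_{C^2}\le Cn$, we have $|I_4|\le Cn^2\|v\|_2^2$. By Lemmas \ref{excess} and \ref{moser}, all four terms are $\tO(n^{-1/2})$.

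We split $I_5$ into three parts. The part with $\zeta\in N$ is at most $C\|Dv\|_\infty^2\int_N\bfR=\tO(n^{-1/2})$. The part with $\zeta\notin N$ and $|\eta-\zeta|>C\delta_n$ is $\tO(n^{-2})$ by Lemma \ref{bulk}. In the remaining part the segment from $\zeta$ to $\eta$ lies in $S$. Integrating $Dv$ along it and using $|\bfK|\le Cn$, we get the bound $Cn^2\delta_n^2\|Dv\|_2^2=\tO(n^{-1/2})$. Altogether,
\begin{equation}\label{ent}
\Ent:=\Ent(\Prob_n^\flat|\Prob_n^\sharp)=\tO(n^{-1/2}).
\end{equation}

\subsection{From entropy to the weight}
Let $\Pi$ and $\Pi^\flat$ be the projections on $L^2(S)$ with kernels $\bfK$ and $\bfK_n^\flat$. Let $w_j$ and $w_j^\flat$, $0\le j<n$, be the corresponding weighted orthonormal polynomials, with positive leading coefficients. The determinants $\det(w_j(\zeta_k))$ and $\det(w_j^\flat(\zeta_k))$ both have the argument of the Vandermonde determinant. So Andr\'eief's identity and Jensen's inequality give
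$$\det\bigl(\langle w_j^\flat,w_k\rangle\bigr)=\int\sqrt{d\Prob_n^\flat\,d\Prob_n^\sharp}\ge e^{-\Ent/2}.$$
If $m_j\in(0,1]$ are the singular values of this matrix, the Hilbert--Schmidt norm of $\Pi-\Pi^\flat$ satisfies
\begin{equation}\label{hs}
\|\Pi-\Pi^\flat\|_{HS}^2=2\sum(1-m_j^2)\le-2\log\prod m_j^2\le2\Ent.
\end{equation}

Now put $g=W_n^\sharp/W_n^\flat$ on $S$, so that $\max_Sg=1$. Since $W_n^\flat$ is balanced,
$$g=\frac A{n\rho}\,\bfk_n^\flat(\zeta,\zeta)\,e^{-nQ}.$$
The bound $g\le1$ thus allows us to apply Lemma \ref{apr}(ii) to $\bfk_n^\flat$ with $M\le Cn$. We get
\begin{equation}\label{greg}
\|g\|_{C^m(S)}\le C_mn^{m/2}.
\end{equation}
Multiplication by $h=\sqrt g$ maps the range of $\Pi^\flat$ onto that of $\Pi$. Hence $(I-\Pi)h\Pi=(I-\Pi)h(\Pi-\Pi^\flat)$, and \eqref{hs} gives
$$\frac12\iint|h(\zeta)-h(\eta)|^2|\bfK(\zeta,\eta)|^2=\|(I-\Pi)h\Pi\|_{HS}^2\le2\Ent.$$
We have $|g(\zeta)-g(\eta)|\le2|h(\zeta)-h(\eta)|$. Also $\bfR\ge cn$ on $S$, so Lemma \ref{apr}(ii) shows that $|\bfK|\ge cn$ for $|\zeta-\eta|\le c/\sqrt n$. Fix $\eps>0$ and put $r=n^{-1/2-\eps}$. Then
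\begin{equation}\label{nonloc}
\int_S\int_{S\cap D(\zeta,r)}|g(\eta)-g(\zeta)|^2\,dA(\eta)\,dA(\zeta)\le Cn^{-2}\Ent.
\end{equation}
By \eqref{greg}, $g$ differs on $S\cap D(\zeta,r)$ by $O(n^{-m\eps})$ from its Taylor polynomial of degree $m-1$ at $\zeta$. This set contains a disk of radius $cr$, and all norms on the polynomials of degree less than $m$ in two real variables are equivalent. Therefore
$$|\nabla g(\zeta)|^2\le C_mr^{-4}\int_{S\cap D(\zeta,r)}|g(\eta)-g(\zeta)|^2\,dA(\eta)+C_mr^{-2}n^{-2m\eps}.$$
We integrate, take $m$ large and use \eqref{ent} and \eqref{nonloc}. As $\eps$ is arbitrary, $\|\nabla g\|_2=\tO(n^{-1/4})$. For $p>2$, Morrey's inequality and \eqref{greg} give
$$\max_Sg-\min_Sg\le C_p\|\nabla g\|_p\le C_p\|\nabla g\|_2^{2/p}\,n^{1/2-1/p}.$$
Choosing $p$ close to $2$ we find that $g=1+\tO(n^{-1/4})$. Theorem \ref{main} is proved. \qed

\subsection{Rescaling}
Let $q$ be a holomorphic quadratic polynomial with $Q=2\re q+\rho(0)|\zeta|^2+O(|\zeta|^3)$, and set
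$$L_n(z,w)=\frac1{n\sqrt{\rho(0)}}\,\bfk_n^\flat(\zeta,\eta)\,e^{-nq(\zeta)-n\overline{q(\eta)}}.$$
On $S$ we have $\bfk_n^\flat(\zeta,\zeta)=n\rho/W_n^\flat$. Since $X_n(\zeta)\to z+\bar z$, Theorem \ref{main} shows that $L_n(z,z)\to e^{|z|^2}b(z+\bar z)$, locally uniformly on $\LL$. By the Cauchy--Schwarz inequality the $L_n$ are locally bounded on $\LL\times\LL$. They are holomorphic in $(z,\bar w)$, and such functions are determined by their diagonal values. So Montel's theorem gives
$$L_n(z,w)\to e^{z\bar w}\,b(z+\bar w).$$
Finally, $K_n^\flat(z,z)=\rho(\zeta)/\rho(0)\to1$. Hence $K_n^\flat$ is a cocycle times
$$\frac{L_n(z,w)}{\sqrt{L_n(z,z)L_n(w,w)}}\,(1+o(1)),$$
and Theorem \ref{limit} follows. \qed

\subsection{The surface term}\label{surf}
Write $\bfR_\theta$ for the 1-point function of $W_\theta$. Since $\partial_\theta\log Z_{W_\theta}=\int\bfR_\theta\log A\,dA$,
$$\Ent(\Prob_n^\flat|\Prob_n^{\mathrm{hard}})=\Ent(\Prob_n^\flat|\Prob_n^\sharp)+\int_0^1\!\int_S(n\rho-\bfR_\theta)\log A\,dA\,d\theta.$$
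By Lemmas \ref{belt} and \ref{bulk}, every uniformly bounded $f$ satisfies
$$\int_S(n\rho-\bfR_\theta)f\,dA=\int_Nn\rho\,(1-H_\theta(X_n))f\,dA+\tO(1).$$
As coordinates on $N$ we use the nearest boundary point and $t=X_n$. Then $n\rho\,dA=(1+\tO(n^{-1/2}))\sqrt{n\rho}\,dt\,ds$, with $\rho$ evaluated at the boundary point.

For $f=1$ the left side vanishes, which forces $\int_{\R_-}(1-H_\theta)\,dt=0$. So for $f=\log A=\frac12\log\rho-\log b(X_n)$, the term $\frac12\log\rho$ contributes only $\tO(1)$. This proves the asymptotic formula in Theorem \ref{cost}, with
$$\varkappa=\int_0^1\!\int_{\R_-}(H_\theta-1)\log b\,dt\,d\theta.$$
To evaluate this, let $\Lambda(\theta)=\int_{\R_-}\log b_\theta\,dt$. By Fubini's theorem, $\Lambda'(\theta)=-\int_{\R_-}H_\theta\log b\,dt$. Since $b_0=\varphi$, $b_1=b$ and $H_1=1$,
$$\varkappa=\Lambda(0)-\Lambda(1)+\Lambda'(1)=\int_{\R_-}\log\frac\varphi{b^2}\,dt.$$
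As $b$ is not constant, H\"older's inequality shows that $\Lambda$ is strictly convex. Hence $\varkappa>0$, and Theorem \ref{cost} is proved. \qed

\end{document}
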